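# How Many Regularized Solves Are Needed to Choose the Tikhonov Parameter?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much work is needed to choose the parameter in standard form Tikhonov regularization, for Gaussian white noise of known level. The matrix satisfies $\|A\|\le1$ and is accessible only through matrix-vector products and exact regularized solves. For every matrix and every true solution, the risk must be within a factor $\gamma$ of one plus the best Tikhonov risk over $\lambda\in[1/\kappa,1]$. Put $\ell=\log\kappa/\log\gamma$, and let $\gamma$ and $\ell$ exceed an absolute constant. For the error in the solution, with $\gamma\ge(\log\kappa)^2$, the necessary and sufficient number of operations is of order $\ell$. Thus no adaptive search improves on the order of a geometric grid. For the predictive risk the number is of order $(\log\ell)^2$, and it falls to $\log\ell$ if the singular values are known. For fixed $\eta>0$, we also obtain a predictive oracle inequality with leading constant $1+\eta$ and a dimension-free remainder from $O((\log\log\kappa)^2)$ solves. The lower bounds cover randomized methods with adaptively chosen right hand sides and arbitrary output.

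*Tikhonov regularization, regularization parameter, oracle inequality, query complexity*

AMS classification scheme numbers: 65F22, 62C20, 68Q17

## 1. Introduction

We consider the recovery of a fixed vector $x\in\mathbb R^n$ from data

$$b=Ax+\varepsilon,\qquad A\in\mathbb R^{m\times n},\quad \|A\|\le1,\quad \varepsilon\sim N(0,I_m),$$

where $A$ may be arbitrarily ill-conditioned. For a right hand side $v$, the Tikhonov solution and the influence matrix are defined by

$$x_\lambda(v)=\operatorname*{argmin}_z\{\|Az-v\|^2+\lambda^2\|z\|^2\},\qquad H_\lambda v=Ax_\lambda(v). \tag{1}$$

A known noise covariance, a reference vector and an invertible regularization matrix can all be absorbed by a change of variables. When $A$ is too large to diagonalize, each trial value of $\lambda$ requires a new solve.

Mead and Renaut [16] choose $\lambda$ so that the minimum value in (1), with $v=b$, equals its number of degrees of freedom. This $\chi^2$ equation is monotone, and their Newton method solves it in about ten evaluations. They contrast this with the hundred or more parameter values used by the L-curve, generalized cross validation (GCV) and the unbiased predictive risk estimator (UPRE). In their experiments the cheaper rule is competitive both in the error of the solution and in predictive risk. Reducing the cost of parameter choice has remained a main aim of later work [8, 18, 19].

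We ask whether any rule can make such a saving while remaining close to the best parameter on every problem. A geometric grid on $[1/\kappa,1]$ with a number of points of order $\ell=\log\kappa/\log\gamma$ contains a parameter whose risk is within a factor $\gamma$ of the best. Bisection on that grid takes about $\log\ell$ steps. We prove that the optimal worst-case number of operations has the following orders, for large $\gamma$ and $\ell$.

| Loss | Singular values unknown | Singular values known |
|---|---|---|
| $\Vert\hat x-x\Vert^2$, for $\gamma\ge(\log\kappa)^2$ | $\ell$ | $\ell$ |
| $\Vert A(\hat x-x)\Vert^2$ | $(\log\ell)^2$ | $\log\ell$ |

The two measures of accuracy used in [16] therefore behave very differently. For predictive risk, almost all of the grid can be skipped. For the error in the solution, the saving is at most a constant factor.

Section 2 reviews earlier work, defines the cost model and states the main theorem. The lower bounds are proved in Section 3, and algorithms attaining them are given in Section 4. Section 5 draws the consequences for standard rules, and Section 6 concludes.

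## 2. Theoretical Background

The statistical price of parameter choice has been studied extensively. Kneip [13] proved a dimension-free predictive oracle inequality for UPRE, and Bellec and Yang [1] obtained bounded regret by aggregation. For the error in the solution there are oracle inequalities based on risk estimation [6] and on the balancing principle [14, 15]. A logarithmic price for adaptation is familiar in severely ill-posed problems [20]. These procedures examine the regularization path or a geometric grid on it.

The closest result on computational cost that we know is that of Blanchard, Hoffmann and Reiß [2], who prove lower bounds for sequential stopping of the truncated singular value decomposition. Lower bounds for solving linear equations by matrix-vector products go back to Nemirovsky [17]. We know of no earlier lower bound on the number of regularized solves needed for parameter choice.

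Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences, $\kappa\ge16$, and $L=\log\kappa$. Let $\sigma_i$ be the singular values of $A$, including zeros. Let $x_i$ be the coefficients of $x$ in the right singular basis, and put $h_i=\sigma_i^2/(\sigma_i^2+\lambda^2)$. The risk of $x_\lambda(b)$ is $R(\lambda)=B(\lambda)+V(\lambda)$, where

$$\begin{aligned}
B&=\sum(1-h_i)^2x_i^2,& V&=\lambda^{-2}\sum h_i(1-h_i)&&\text{for the solution loss }\|\hat x-x\|^2,\\
B&=\sum(1-h_i)^2\sigma_i^2x_i^2,& V&=\sum h_i^2&&\text{for the predictive loss }\|A(\hat x-x)\|^2.
\end{aligned}$$

In both cases, for $\lambda\le\lambda'$,

$$B(\lambda)\le B(\lambda')\le(\lambda'/\lambda)^4B(\lambda),\qquad V(\lambda')\le V(\lambda)\le(\lambda'/\lambda)^4V(\lambda'). \tag{2}$$

The inequalities for $V$ also hold for $\|x_\lambda(v)\|^2$ and $\|H_\lambda v\|^2$, for every $v$. We write $R_*=R(\lambda_*)$ for the minimum of $R$ on $[1/\kappa,1]$.

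### *2.1. The cost of a method*

A *method* receives $m,n,\kappa$ and $b$. It learns about $A$ only through *operations*, each of which is a product or a solve:

$$v\mapsto Av,\qquad v\mapsto A^Tv,\qquad (\lambda,v)\mapsto(A^TA+\lambda^2I)^{-1}v\quad(\lambda>0).$$

The answers are exact. The inputs may depend measurably on $b$, on earlier answers and on random numbers. All other computation is free, and the output $\hat x$ may be any vector. Computing $x_\lambda(v)$ or $H_\lambda v$ takes at most three operations.

A method is *$\gamma$-competitive* for a given loss if

$$\mathbb E\,\mathrm{loss}(\hat x)\le\gamma(1+R_*)\qquad\text{for all }m,\ n,\ x\text{ and all }A\text{ with }\|A\|\le1. \tag{3}$$

Let $\mathcal N_{\rm sol}(\kappa,\gamma)$ and $\mathcal N_{\rm pred}(\kappa,\gamma)$ be the smallest worst-case numbers of operations of such methods.

**Theorem 2.1** *There is an absolute constant $C_0$ such that the following hold whenever $\gamma\ge C_0$ and $\ell=\log\kappa/\log\gamma\ge C_0$.*

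*(i) If also $\gamma\ge(\log\kappa)^2$, then $c\ell\le\mathcal N_{\rm sol}\le C\ell$.*

*(ii) $c(\log\ell)^2\le\mathcal N_{\rm pred}\le C(\log\ell)^2$.*

*(iii) If methods are also given the singular values of $A$, then (i) is unchanged, and (ii) holds with $\log\ell$ in place of $(\log\ell)^2$.*

The proof is completed in Section 4.3.

## 3. Lower Bounds

Our lower bounds concern the number of *distinct* parameter values. The total number of operations enters only weakly, so reusing a factorization for many right hand sides is of little help.

**Theorem 3.1** *Let $\gamma\ge1$ and $1\le q\le d$. Suppose that a $\gamma$-competitive method always uses at most $d$ operations and at most $q$ distinct values of $\lambda$. Then*

$$\gamma d\log\kappa\ \ge\ \begin{cases}\kappa^{c/q}&\text{for the solution loss, even with known singular values,}\\ \kappa^{\exp(-C\sqrt q)}&\text{for the predictive loss,}\\ \kappa^{\exp(-Cq)}&\text{for the predictive loss with known singular values.}\end{cases}$$

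The idea is to place a signal on one singular value and to put many noise directions a little below it. The best parameter separates the two, whereas a solve with a distant parameter hardly does. The difficulty is that exact answers could be combined to amplify this small separation. A dense background spectrum prevents the amplification.

### *3.1. Reduction to spectral moments*

Take $m=n$ and $A=U\Gamma U^T$, where $\Gamma$ is positive diagonal and $U$ is a uniformly distributed orthogonal matrix. Let $Ax=U\theta$ for a fixed vector $\theta$. Then $b=U(\theta+\xi_0)$, with $\xi_0$ standard normal and independent of $U$. With further independent standard normal vectors, put

$$X=[\theta+\xi_0,\ \xi_1,\dots,\xi_d].$$

After $j$ operations let $Q_j(\sigma)=\prod(\sigma^2+\lambda^2)^2$, with one factor for each solve made so far, and define

$$\mathcal F_j=\{f/Q_j:\ f\text{ a real polynomial of degree at most }4j\}.$$

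These spaces are nested. The following reduction is a rational version of the reduction to block Krylov methods in [7].

**Lemma 3.1** *A method using at most $d$ operations can be simulated in distribution by a randomized procedure which, after $j$ operations, has access to $\Gamma$ and $X$ only through*

$$X^T\varphi(\Gamma)X,\qquad\varphi\in\mathcal F_j. \tag{4}$$

**Proof.** Call $b$, and the inputs and outputs of the operations so far, the *visible* vectors. Call their images under $U^T$ the *hidden* vectors. We generate $U$ gradually and maintain two properties after $j$ operations.

First, each hidden vector has the form $\sum_{a=0}^jg_a(\Gamma)X_a$, where $X_a$ are the columns of $X$ and each $g_a\sqrt{Q_j}$ is a known polynomial of degree at most $2j$. Hence (4) determines all inner products among the hidden vectors and the columns of $X$. Second, given $\Gamma,X_0,\dots,X_j$ and the history, $U$ is uniform among the orthogonal matrices that send the hidden vectors to the visible ones.

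To start, draw $b$ uniformly on the sphere of radius $\|X_0\|$. Now let $v$ be the input of operation $j+1$. Its component in the span of the visible vectors corresponds to the same linear combination of hidden vectors. The image under $U^T$ of its remaining component is uniform on a sphere orthogonal to the hidden vectors. Generate this image by projecting and rescaling $\xi_{j+1}$. The required coefficients are determined by (4).

The hidden output is $\Gamma U^Tv$ or $(\Gamma^2+\lambda^2I)^{-1}U^Tv$, which has the required form. Its projection on the earlier hidden vectors, and the length of the remainder, are determined by (4) on $\mathcal F_{j+1}$. The image of that remainder under $U$ is uniform on a sphere of known radius orthogonal to the visible vectors, so the procedure can draw it. Both properties are preserved. ■

### *3.2. A background spectrum*

Put $D=4d$ and $K=\lceil8D^3L\rceil$. The *background points* are $s_i=e^{-iL/K}$, $0\le i\le K$.

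**Lemma 3.2** *Let $\varphi\in\mathcal F_j$, $j\le d$, satisfy $|\varphi(s_i)|\le1$ for all $i$. Suppose that $(\alpha,\beta)\subset[-L,0]$ contains no value $\log\lambda$ used in the first $j$ operations. If $w\ge1$ and $\log\sigma,\log\sigma'\in[\alpha+w,\beta-w]$, then*

$$|\varphi(\sigma)-\varphi(\sigma')|\le Cd^6e^{-w}.$$

**Proof.** We use the classical inequalities of Markov and Bernstein [4]. If a polynomial of degree at most $D$ is bounded by one on $[-1,1]$, then its derivative is bounded there by $D^2$, and its modulus at any complex $u$ is at most $(2|u|+1)^D$.

Write $\varphi=f/Q$. Fix $\rho$ with $\log\rho\in[\alpha+1,\beta-1]$, and let $J=[\rho,\rho(1+1/D)]$. Every point of $J$ is within $|J|/(4D^2)$ of a background point in $J$. Also $Q\le eQ(\rho)$ on $J$. Markov's inequality gives

$$\max_J|f|\le eQ(\rho)+\tfrac12\max_J|f|.$$

Thus $\max_J|f|\le6Q(\rho)$, and in particular $|\varphi(\rho)|\le6$.

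On the circle $|z|=\rho$, Bernstein's inequality gives $|f(z)|\le6Q(\rho)(9D)^D$. No parameter lies in $(\rho/e,e\rho)$, so $|z^2+\lambda^2|\ge(\rho^2+\lambda^2)/2$ and $|Q(z)|\ge2^{-D}Q(\rho)$. Consequently $\log(|\varphi(z)|/6)\le2D^2$.

Now consider the subharmonic function $\log(|\varphi(e^{s+i\vartheta})|/6)$ on the rectangle $[\alpha+1,\beta-1]\times[0,2\pi]$. It is at most zero on the horizontal sides and at most $2D^2$ on the vertical sides. It is therefore bounded above by the harmonic function

$$4D^2\big(e^{(\alpha+1-s)/3}+e^{(s-\beta+1)/3}\big)\cos\frac{\vartheta-\pi}3.$$

With $w_0=1+3\log(8D^2)$, it follows that $|\varphi|\le6e$ on the annulus $\alpha+w_0\le\log|z|\le\beta-w_0$.

If $w\ge w_0+1$, Cauchy's estimates show that $\varphi(\sigma)$ and $\varphi(\sigma')$ are both within $Ce^{w_0-w}$ of the constant Laurent coefficient of $\varphi$ on this annulus. Since $e^{w_0}\le Cd^6$, the claim follows. If $w<w_0+1$, it follows from the bound $|\varphi|\le6$ on the real segment. ■

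Give each background point multiplicity $n_0=((K+1)(d+1))^4$ in $\Gamma$. The background then has dimension $n_1=(K+1)n_0\le Cd^{19}L^5$. Put $M=\lceil(\gamma dL)^{140}\rceil$, so that for large $L$

$$\gamma(n_1+5)\le M^{1/7}. \tag{5}$$

### *3.3. Hiding a signal*

Let $N\ge M$ be an integer. A *window* is an open subinterval of $[-L,0]$ of length at least $8\log N$. A *trap of size $N$* in this window consists of the following eigenvalues of $\Gamma$:

- a *marker* $\sigma$ of multiplicity one, with $\log\sigma$ at the centre of the window;
- a *shield* $\sigma/N$ of multiplicity $N-1$.

Both logarithms are at distance at least $3\log N$ from the ends of the window. The trap is *loaded* if $\theta$ equals $N^{1/6}$ in the marker coordinate and zero elsewhere.

**Lemma 3.3** *Let an open interval $T\subset[-L,0]$ contain $P\ge1$ disjoint windows. Let $\Gamma$ consist of the background, a trap of size $N\ge M$ in a uniformly chosen one of these windows, and possibly other traps of fixed sizes placed independently of this choice. Suppose that a method with at most $d$ operations tests the hypothesis $\theta=0$ against the hypothesis that this trap is loaded, and that its two error probabilities sum to at most $1/10$.*

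*If $L$ exceeds an absolute constant, then under $\theta=0$ the expected number of distinct parameters with $\log\lambda\in T$ is at least*

$$\tfrac12\max\{1,\log_2(1+P/4)\}.$$

**Proof.** We work with the procedure of Lemma 3.1, defined to stop if it receives inconsistent data. Below, $o(1)$ refers to $L\to\infty$, uniformly in all other quantities.

*Step 1: the background acts as independent noise.* The background contributes $\sum_i\varphi(s_i)W_i$ to (4), where the $W_i$ are independent Wishart matrices of order $d+1$ with $n_0$ degrees of freedom.

We use the following theorem [5, 12]. Let $W$ be a standard Wishart matrix of order $p$ with $\nu$ degrees of freedom. Let $G$ be a GOE matrix of order $p$, that is, a symmetric matrix with independent centred normal entries, of variance two on the diagonal and one above it. If $p\to\infty$ and $p^3/\nu\to0$, the total variation distance between $W$ and $\nu I+\sqrt\nu\,G$ tends to zero.

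Apply this with $p=(K+1)(d+1)$ and $\nu=n_0$, and take diagonal blocks. At a total cost $o(1)$, we may replace all the $W_i$ by $n_0I+\sqrt{n_0}\,G_i$, with independent GOE matrices $G_i$.

As the procedure runs, construct $\varphi_0,\varphi_1,\dots$ orthonormal for the inner product $\sum_i\varphi(s_i)\psi(s_i)$, so that the first $4j+1$ of them span $\mathcal F_j$. This is possible because $K\ge4d$, and each of these functions is bounded by one on the background. It suffices to supply (4) for them.

Each $\varphi_a$ is chosen from earlier answers and is orthogonal to its predecessors. Hence the matrices $\sum_i\varphi_a(s_i)G_i$ are independent GOE matrices, independent of the traps and of their rows in $X$. Apart from a known term, each answer is thus the contribution of the traps plus fresh GOE noise multiplied by $\sqrt{n_0}\ge1$. Changing its mean by a symmetric matrix of Frobenius norm $\delta$ changes its law by at most $\delta$ in total variation.

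*Step 2: only comparisons are informative.* Say that a solve *hits* if $\log\lambda$ lies in the occupied window. Stop the procedure at the first hit, before the answer is given. Until then, record whether each parameter is above or below the occupied window. The windows consistent with this record are consecutive, and their convex hull contains none of the values $\log\lambda$ used. Let $\log\tilde\sigma$ be the centre of the highest of them.

Let $X'$ and $X''$ be the rows of $X$ belonging to the marker and the shield. In each answer, replace

$$\varphi_a(\sigma)X'^TX'+\varphi_a(\sigma/N)X''^TX''\quad\text{by}\quad\varphi_a(\tilde\sigma)Y,\qquad Y=X'^TX'+X''^TX''.$$

By Lemma 3.2 with $w=3\log N$, this changes the mean by at most $Cd^6N^{-3}\operatorname{tr}Y$. There are at most $4d+1$ answers, and $\mathbb E\operatorname{tr}Y\le3dN$ under either hypothesis. Coupling the answers successively shows that the law of the stopped experiment changes by at most $Cd^8N^{-2}=o(1)$.

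The modified experiment depends on the hypothesis only through $Y$. It depends on the occupied window only through the outcomes "above", "below" and "hit". Moreover, $Y$ is independent of the window.

*Step 3: a hit is necessary.* By rotation invariance, the law of $Y$ for a loaded trap is unchanged if the mean of the first column is replaced by a vector of $N$ independent random signs times $N^{-1/3}$. The $\chi^2$ divergence of this normal mixture from $N(0,I_N)$ is

$$\cosh(N^{-2/3})^N-1\le\exp(N^{-1/3}/2)-1=o(1).$$

So the event that there is no hit and $\theta=0$ is accepted has the same probability under the two hypotheses, up to $o(1)$. Under $\theta=0$, the probability of no hit is therefore at most $1/10+o(1)$.

*Step 4: a hit takes time.* In the modified experiment, fix all randomness except the choice of window. Repeated parameters, and those with $\log\lambda\notin T$, have predetermined outcomes. Each new parameter with $\log\lambda\in T$ has at most two outcomes that let the procedure continue. At most $2^s-1$ values can thus occur among the first $s$ such parameters, and each hits at most one window.

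For $s=\lfloor\log_2(1+P/4)\rfloor$, the probability of a hit among these is at most $(2^s-1)/P\le1/4$. In the original experiment with $\theta=0$, the probability of using at most $s$ distinct parameters with $\log\lambda\in T$ is consequently at most $1/4+1/10+o(1)\le1/2$. ■

### *3.4. Proof of Theorem 3.1*

Put $\ell'=L/(8\log M)$, which is of the same order as $L/\log(\gamma dL)$. If $\ell'$ is below an absolute constant, all three claims hold for suitable $c$ and $C$. We may therefore assume that $\ell'$, and hence $L$, is large. It then suffices to prove $q\ge c\ell'$, $q\ge c(\log\ell')^2$ and $q\ge c\log\ell'$, respectively.

*Solution loss.* Place traps of size $M$ in $\lfloor\ell'\rfloor$ disjoint windows. The spectrum is deterministic, so revealing it gives no information. If $\theta=0$, then $R_*\le R(1)\le n_1+1$.

Suppose instead that the trap with marker $\sigma$ is loaded, so that $\|x\|^2=M^{1/3}/\sigma^2$. Take $\lambda=\sigma M^{-1/12}$. The squared bias is at most $\sigma^{-2}$. An eigenvalue $s$ contributes at most $\lambda^{-2}\min(s/\lambda,\lambda/s)^2$ to the variance. Hence the background contributes at most $n_1\lambda^{-2}$. The marker, its shield, and the union of the other traps contribute at most $\lambda^{-2}$ each. Therefore

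$$1+R_*\le(n_1+5)\lambda^{-2}=(n_1+5)M^{-1/6}\|x\|^2.$$

Reject $\theta=0$ when $\|\hat x\|^2\ge M^{1/3}/4$. By (3), (5) and Markov's inequality, both error probabilities are at most $4M^{1/7-1/6}$. Apply Lemma 3.3 to each window with $P=1$. Summing over the windows gives $q\ge\lfloor\ell'\rfloor/2$.

*Predictive loss.* One extra product gives $A\hat x$, so we replace $d$ by $d+1$. This changes $\ell'$ by a bounded factor. Put

$$r=\lfloor\tfrac12\log_4\ell'\rfloor,\qquad N_j=M^{4^j}\quad(0\le j\le r),\qquad P=\lfloor\sqrt{\ell'}/r\rfloor.$$

Divide $[-L,0]$ into $r$ equal open intervals $T_1,\dots,T_r$, numbered from the top. Each contains $P$ disjoint windows of length $8\log N_r$. Independently for $j=1,\dots,r$, put a trap of size $N_j$ in a uniformly chosen window of $T_j$. Again $R_*\le n_1+1$ when $\theta=0$.

If trap $j$, with marker $\sigma$, is loaded, take $\lambda=\sigma N_j^{-1/12}$. The squared bias is at most one. An eigenvalue $s$ contributes at most $\min(1,s/\lambda)^4$ to the variance. The background and the higher traps contribute at most $n_1+2N_{j-1}$. Trap $j$ and the lower traps together contribute at most three. Thus

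$$1+R_*\le3N_{j-1},\qquad\text{whereas}\qquad\|Ax\|^2=N_j^{1/3}=N_{j-1}^{4/3}.$$

The test that rejects $\theta=0$ when $\|A\hat x\|^2\ge N_j^{1/3}/4$ has both error probabilities at most $12M^{1/7-1/3}$. Applying Lemma 3.3 to every $T_j$ gives

$$q\ge\tfrac r2\log_2(1+P/4)\ge c(\log\ell')^2.$$

For known singular values, fix the windows in advance and use $P=1$. This gives $q\ge r/2$. ■

## 4. Algorithms Attaining the Bounds

Fix an integer $k\ge2$ such that $t=\kappa^{1/k}\ge2$, and use the grid $\{t^{-j}:0\le j\le k\}$. In the proofs, $\lambda'$ denotes the largest grid point not exceeding $\lambda_*$. Traces are estimated with random right hand sides, following Girard [10].

### *4.1. Error in the solution*

The first algorithm forms a lower confidence bound for the signal in each spectral band. Put $w(\sigma,\lambda)=\min(1,\lambda/\sigma)^4$, so that $(1-h_i)^2\le w(\sigma_i,\lambda)\le4(1-h_i)^2$.

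**Algorithm 1** *Draw independent standard normal vectors $\xi_0,\dots,\xi_5$, and put $u=1+\sqrt{18L}$. For each $\lambda_j=t^{-j}$, let $E_j=H_{\lambda_j}(I-H_{\lambda_j})^2$ and compute*

$$\hat\tau_j=(\|E_jb\|-\|E_j\xi_0\|-2u)_+^2.$$

*Return $x_{\hat\lambda}(b)$, where $\hat\lambda$ minimizes $\hat B+\hat V$ over the grid, with*

$$\hat B(\lambda)=\sum_j\hat\tau_j\lambda_j^{-2}w(\lambda_j,\lambda),\qquad\hat V(\lambda)=\frac15\sum_{a=1}^5\|x_\lambda(\xi_a)\|^2.$$

**Theorem 4.1** *Algorithm 1 uses $O(k)$ operations, and its expected solution loss is at most $CLt^{12}R_*$.*

**Proof.** The operation count is immediate, and we may assume $A\ne0$. Put $\tau_j=\|E_jAx\|^2$ and $e_j=\|E_j\|_F$. Let $\mathcal G$ be the event that $\|E_j\varepsilon\|$ and $\|E_j\xi_0\|$ are within $u$ of $e_j$ for every $j$. Gaussian concentration gives $\mathbb P(\mathcal G^c)\le4(k+1)e^{-9L}\le C\kappa^{-8}$.

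The loss never exceeds $2B(1)+2\|x_{1/\kappa}(\varepsilon)\|^2$, whose $L^2$ norm is at most $C\kappa^4R_*$ by (2). By the Cauchy–Schwarz inequality, $\mathcal G^c$ contributes at most $CR_*$ to the risk.

On $\mathcal G$,

$$\hat\tau_j\le\tau_j\le C(\hat\tau_j+e_j^2+L). \tag{6}$$

At a singular value $\sigma$, the squared multiplier of $E_j$ is at most $\min\{(\sigma/\lambda_j)^4,(\lambda_j/\sigma)^8\}$. Also $w(\lambda_j,\lambda)\le\max(1,\sigma/\lambda_j)^4w(\sigma,\lambda)$. Therefore

$$\hat B(\lambda)\le\sum_{\sigma_i>0}x_i^2w(\sigma_i,\lambda)\sum_j\min(\sigma_i/\lambda_j,\lambda_j/\sigma_i)^2\le CB(\lambda).$$

Comparing $\hat\lambda$ with $\lambda'$ gives

$$\hat B(\hat\lambda)+\hat V(\hat\lambda)\le W:=CB(\lambda_*)+\hat V(\lambda'),\qquad(\mathbb EW^2)^{1/2}\le Ct^4R_*. \tag{7}$$

We first bound the propagated noise. Put

$$Y_1=\max_j\frac{\|x_{\lambda_j}(\varepsilon)\|^2}{V(\lambda_j)},\qquad Y_2=\max_j\frac{V(\lambda_j)}{\hat V(\lambda_j)}.$$

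The ratios in $Y_1$ are convex combinations of $\chi^2_1$ variables. The reciprocals of those in $Y_2$ are convex combinations of $\chi_5^2/5$ variables. Jensen's inequality gives $\mathbb EY_1^2+\mathbb EY_2^2\le Ck$. On $\mathcal G$ we have $\|x_{\hat\lambda}(\varepsilon)\|^2\le Y_1Y_2W$. Since $Y_1$ is independent of $(Y_2,W)$, this product has expectation at most $Ckt^4R_*$.

For the bias, the components with $\sigma_i<\lambda_*$ contribute at most $4B(\lambda_*)$. Divide the other components into bands $\lambda_j\le\sigma_i<t\lambda_j$. On band $j$, the squared multiplier of $E_j$ is at least $1/(64t^8)$. This band therefore contributes at most $64t^8\tau_j\lambda_j^{-2}w(\lambda_j,\hat\lambda)$ to $B(\hat\lambda)$.

A nonempty band has $\lambda_j\ge\lambda'$ and contains some $\sigma_i\ge\lambda_*$. Hence

$$e_j^2\lambda_j^{-2}\le V(\lambda_j)\le t^4V(\lambda_*),\qquad\lambda_j^{-2}\le t^2\sigma_i^{-2}\le4t^2V(\lambda_*).$$

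The numbers $\lambda_j^{-2}$ grow geometrically, so their sum over nonempty bands is at most $Ct^2V(\lambda_*)$. Using (6), (7) and $k\le CL$, we obtain $B(\hat\lambda)\le Ct^8W+CLt^{12}R_*$ on $\mathcal G$. The loss is at most $2B(\hat\lambda)+2\|x_{\hat\lambda}(\varepsilon)\|^2$, and the result follows. ■

### *4.2. Predictive risk*

A $\chi^2$ statistic with $\nu$ degrees of freedom resolves signal energies down to about $\sqrt\nu$. Once one test has shown that most directions can be discarded, the next can use fewer degrees of freedom and is more sensitive. Reductions of this kind appear in [2, 3, 11]. Here we repeat the reduction, and locate each new level by bisection.

Draw one standard normal vector $\xi$, and define

$$\hat V(\lambda)=\|H_\lambda\xi\|^2,\qquad F(\lambda)=\|(I-H_\lambda)b\|^2-\|(I-H_\lambda)\xi\|^2.$$

For $0\le i\le4k$, put $a_i=t^i(1+\hat V(1))$. In this subsection, $\lambda_i$ denotes the smallest grid point satisfying $1+\hat V(\lambda_i)\le a_i$. By (2), $\lambda_{4k}=1/\kappa$. Since $\hat V$ is monotone, any one $\lambda_i$ can be found by bisection in $O(\log k)$ operations, and we compute it only when needed.

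Given $0<\eta\le1$, call a pair $i\le j$ *accepted* if $F(\lambda_i)-F(\lambda_j)\le\eta a_i$, and *rejected* otherwise. The pair $(j,j)$ is always accepted.

**Algorithm 2** *Start with $j=4k$.*

1. *While $j>0$ and $(\lfloor2j/3\rfloor,j)$ is accepted, replace $j$ by $\lfloor2j/3\rfloor$.*
2. *If $j=0$, put $s=0$. Otherwise find by bisection an $s$ with $\lfloor2j/3\rfloor<s\le j$ such that $(s,j)$ is accepted and $(s-1,j)$ is rejected. Put $\hat\lambda=\lambda_s$.*
3. *(Optional refinement.) Take a geometric grid from $1/\kappa$ to $1$ with ratio at most $1+\eta$ and $O(L/\eta)$ points. For $i=1,\dots,\lceil16\eta^{-2}\rceil$, find its smallest point with $1+\hat V\le i\eta^2a_s$, if there is one. Let $\hat\lambda$ minimize $F+\hat V$ over these points and $\lambda_s$.*

*Return $x_{\hat\lambda}(b)$.*

**Theorem 4.2** *(i) With $\eta=1$ and no refinement, Algorithm 2 uses $O((\log k)^2)$ operations, and its expected predictive loss is at most $Ct^{10}(1+R_*)$. If the singular values are known, $O(\log k)$ operations suffice for the same bound.*

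*(ii) With $k=\lfloor\log_2\kappa\rfloor$, $0<\eta\le1$ and refinement, it uses $O((\log L)^2+\eta^{-2}\log(L/\eta))$ operations, and*

$$\mathbb E\|A(x_{\hat\lambda}(b)-x)\|^2\le(1+C\eta)R_*+C\eta^{-9}.$$

The proof uses a uniform bound of the type developed for ordered smoothers in [13].

**Lemma 4.1** *Put $F_0=\|\varepsilon\|^2-\|\xi\|^2$. There is a random variable $Z\ge1$, each of whose moments is bounded independently of $A$, $x$ and $\kappa$, such that for all $\lambda\in[1/\kappa,1]$,*

$$|\hat V-V|\le Z(1+V)^{3/5},\qquad|F-F_0-B|+\big|\|H_\lambda b-Ax\|^2-R\big|\le Z(1+R)^{3/5}.$$

**Proof.** The differences are fixed linear combinations of the processes

$$\zeta^TH_\lambda^a\zeta-\operatorname{tr}H_\lambda^a,\qquad\varepsilon^T(I-H_\lambda)^aAx,\qquad a\in\{1,2\},\ \zeta\in\{\varepsilon,\xi\}.$$

Only the first type occurs in $\hat V-V$. Let $S$ be one of these processes, and take $v=V$ for the first type and $v=B$ for the second.

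All the $h_i$ are decreasing in $\lambda$, and $(h-h')^2\le|h^2-h'^2|$ for $h,h'\ge0$. The moment bounds for Gaussian linear and quadratic forms therefore give, for $p\ge4$,

$$\|S(\lambda)\|_{L^p}\le C_pv(\lambda)^{1/2},\qquad\|S(\lambda)-S(\tilde\lambda)\|_{L^p}\le C_p|v(\lambda)-v(\tilde\lambda)|^{1/2}.$$

The function $v$ is continuous and monotone. On the set $\{v\le2^j\}$, subdivide its range dyadically. The largest increment of $S$ at level $l$ has $L^p$ norm at most $C_p2^{j/2}2^{l/p-l/2}$. Summing over $l$ gives $\|\sup_{v\le2^j}|S|\|_{L^p}\le C_p2^{j/2}$. Since $\sum_{j\ge0}2^{j/2-3j/5}<\infty$, the claim follows. ■

**Proof of Theorem 4.2.** Steps 1 and 2 examine $O(\log k)$ indices, at a cost of $O(\log k)$ each. Step 3 makes $O(\eta^{-2})$ further bisections. If the singular values are known, we use $V$ in place of $\hat V$. The $\lambda_i$ are then free, and the analysis below is unchanged. This gives the operation counts.

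Write $f\lesssim g$, or $f=O_*(g)$, when $|f|\le CZ^Cg$. Put $\rho=1+R_*$, and use subscripts for values at $\lambda_i$. Lemma 4.1 gives $1+V\lesssim1+\hat V\lesssim1+V$. Hence $1+V_j\lesssim a_j$, and for $i\le j$,

$$F(\lambda_i)-F(\lambda_j)=B_i-B_j+O_*(B_i^{3/5}+a_j^{3/5}). \tag{8}$$

Every examined pair has $j\le3(i+1)/2$, and therefore

$$a_j^{3/5}\le(ta_i)^{9/10}. \tag{9}$$

Let $i_*$ be the least index with $a_{i_*}\ge1+\hat V(\lambda')$. By (2), $a_{i_*}\lesssim t^5\rho$. If $i\ge i_*$, then $\lambda_i\le\lambda_*$ and $B_i\le B(\lambda_*)$. If $i<i_*$, then $\lambda_i>\lambda_*$ and $V_i\le V(\lambda_*)$.

*The selected variance.* If $s>i_*$, then a pair $(s-1,j)$ was rejected and $B_{s-1}\le R_*$. By (8) and (9),

$$\eta a_{s-1}\lesssim\rho+(ta_{s-1})^{9/10},$$

so $a_{s-1}\lesssim\eta^{-1}\rho+t^9\eta^{-10}$. If $s\le i_*$, then $a_s\le a_{i_*}$. In both cases

$$a_s\lesssim t^5\eta^{-1}\rho+t^{10}\eta^{-10}. \tag{10}$$

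*The selected bias.* Suppose $s<i_*$. The algorithm passes from $4k$ to $s$ through a strictly decreasing chain of indices, whose consecutive pairs are accepted. Let $j$ be the last index in the chain that is at least $i_*$. Summing the inequalities for the later pairs gives

$$F(\lambda_s)-F(\lambda_j)\le\eta\sum_{i<i_*}a_i\le\eta a_{i_*}.$$

The successor of $j$ is less than $i_*$, so (9) gives $a_j^{3/5}\le a_{i_*}^{9/10}$. By (8),

$$B_s\le B(\lambda_*)+\eta a_{i_*}+O_*(B_s^{3/5}+a_{i_*}^{9/10}).$$

This first shows that $B_s\lesssim t^5\rho$. Substituting back, and using $V_s\le V(\lambda_*)$, we find

$$R(\lambda_s)\le R_*+O_*\big(\eta t^5\rho+(t^5\rho)^{9/10}\big)\qquad(s<i_*). \tag{11}$$

*Part (i).* If $s\ge i_*$, then $B_s\le R_*$ and $V_s\lesssim a_s$. With (10) and (11), this gives $R(\lambda_s)\lesssim t^{10}\rho$ in every case. By Lemma 4.1 the loss obeys the same bound, and we take expectations.

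*Part (ii).* Now $t\le4$, and $\rho^{9/10}\le\eta\rho+\eta^{-9}$. We claim that some candidate $\bar\lambda$ in Step 3 satisfies

$$R(\bar\lambda)\le R_*+O_*(\eta\rho+\eta^{-9}). \tag{12}$$

If $s<i_*$, this is (11).

Otherwise $1+\hat V(\lambda_*)\le a_s$. Let $\lambda''$ be the largest point of the fine grid not exceeding $\lambda_*$, so that $1+\hat V(\lambda'')\le16a_s$. Take the smallest level $i\eta^2a_s$ that is at least $1+\hat V(\lambda'')$. Its candidate $\bar\lambda$ is at most $\lambda''$, so $B(\bar\lambda)\le B(\lambda_*)$, and

$$1+\hat V(\bar\lambda)\le(1+\eta)^4(1+\hat V(\lambda_*))+\eta^2a_s.$$

By (10), $\eta^2a_s\lesssim\eta\rho+\eta^{-8}$. Replacing $\hat V$ by $V$ through Lemma 4.1 proves (12).

Finally, $\hat\lambda$ minimizes $F+\hat V$ among the candidates, so

$$R(\hat\lambda)\le R(\bar\lambda)+2Z(1+R(\hat\lambda))^{3/5}+2Z(1+R(\bar\lambda))^{3/5}.$$

This gives $R(\hat\lambda)\lesssim\rho+\eta^{-9}$, and substitution then gives (12) with $\hat\lambda$ in place of $\bar\lambda$. By Lemma 4.1 the loss satisfies the same bound. Taking expectations completes the proof. ■

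### *4.3. Proof of Theorem 2.1*

For the upper bounds, take $k=\lceil48\ell\rceil$. For large $C_0$ we have $2\le t\le\gamma^{1/48}$. Then $Ct^{10}\le\gamma$, and $CLt^{12}\le\gamma$ when $L\le\sqrt\gamma$. Theorems 4.1 and 4.2(i) apply.

For the lower bounds, apply Theorem 3.1 with $q=d$, and put $\ell_d=L/\log(\gamma dL)$. We may assume $d\le L$, since $L\ge\ell$ already exceeds the claimed bounds. If $\gamma\ge L^2$, then $\ell_d\ge\ell/2$, and the first inequality of Theorem 3.1 gives $d\ge c\ell$. In general,

$$\frac1{\ell_d}\le\frac1\ell+\frac{2\log L}L\le\frac{1+2\log\ell}\ell\le\frac1{\sqrt\ell}.$$

The other two inequalities therefore give $d\ge c(\log\ell)^2$ and $d\ge c\log\ell$. ■

## 5. Consequences for Standard Rules: $\chi^2$, Discrepancy and UPRE

One evaluation of the $\chi^2$ functional of [16], of the discrepancy, or of either derivative takes a bounded number of operations. Theorem 3.1 therefore applies to the corresponding Newton methods whenever their number of steps is capped. It is known that statistics based on the whole residual are limited by fluctuations of order $\sqrt m$ [2, 3]. The theorem shows that no change of statistic gives uniform near-optimality at comparable cost:

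- A rule with a bounded number of operations loses a fixed power of $\kappa$ on some problem, for either loss.
- A rule with $O(\log\log\kappa)$ operations, the cost of one bisection in $\log\lambda$, loses a factor $\exp((\log\kappa)^{1-o(1)})$, even for the predictive loss.

The benchmark matters here. Under a deterministic noise bound, with worst-case error as the benchmark, a single scalar equation does give optimal rates [9].

Up to a term independent of $\lambda$, the function $F+\hat V$ in Algorithm 2 is UPRE with a randomized trace. For fixed $\eta$, Theorem 4.2(ii) reduces the number of solves from the order $\log\kappa$ of a geometric grid to the order $(\log\log\kappa)^2$, however many local minima UPRE has. By Theorem 2.1(ii), this order is optimal.

## 6. Conclusions

For Gaussian white noise, and with the matrix accessible only through products and regularized solves, we have found the worst-case cost of near-optimal parameter choice up to constant factors. Repeated root finding has optimal cost for predictive risk. A geometric grid has optimal cost for the error in the solution, at least when $\gamma\ge(\log\kappa)^2$.

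The results are about orders of growth. The constants are large, the matrices in the lower bounds have high dimension, and we make no claim about performance on small test problems. The lower bounds do not apply when the singular vectors are available. They also concern a fixed unknown solution, rather than one drawn from the Gaussian prior that underlies the $\chi^2$ principle. The corresponding costs under that prior, and for total variation and $\ell_1$ penalties, remain to be determined.
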